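\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IRR}{\operatorname{IRR}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\ann}{\operatorname{ann}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\word}{\operatorname{word}}
\newcommand{\Exit}{\mathsf{exit}}
\newcommand{\Halt}{\mathsf{halt}}
\newcommand{\lk}{\mathsf{lk}}
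\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\mv}{\mathrel{\triangleright}}
\newcommand{\gen}{\rightsquigarrow}

\title{Right Divisibility in Convergent Erasing Semi-Thue Systems:\\
Linear Time and a Sharp Decidability Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over unary function symbols, intruder deduction amounts to right divisibility in a semi-Thue system $S$: given $u$ and $v$, is there a word $w$ with $wu\equiv_S v$? Damanik and Tiu gave an exponential-time algorithm for finite convergent suffix-erasing systems. They conjectured undecidability for factor-erasing systems, whose rules have the form $xyz\to xz$.

We show that right, left and two-sided divisibility are decidable in linear time, on a random-access machine, for every fixed finite convergent system that is suffix-erasing or prefix-erasing. For right and left divisibility, the bound extends to fixed finite convergent systems of \emph{bounded delay}, which include the monadic ones. We then determine how much context a finite convergent factor-erasing system can keep. If all its rules have $|x|\le1$, or all have $|z|\le1$, its right-divisibility problem takes linear time. The problem is undecidable for a fixed such system with $|x|=|z|=2$ and $|y|=1$, which proves the conjecture. Finally, deduction is undecidable for a fixed linear convergent variable-lifting term rewriting system. This answers two open questions of Damanik and Tiu.
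\end{abstract}

\section{Introduction}

A symbolic attacker \cite{DY} builds new messages by applying public operations to the messages it has seen. Whether it can obtain a given secret, modulo the equations satisfied by these operations, is the intruder deduction problem. The problem is decidable for subterm-convergent theories, but not for all convergent theories \cite{AC,Bunch}. One would therefore like to know which features of a rewrite rule make the difference.

Damanik and Tiu \cite{DT} proposed to examine this question over unary signatures. There a theory is a semi-Thue system (STS), and deduction is the \emph{right-divisibility} problem of solving $wu\equiv_S v$ for $w$. For a fixed finite convergent system, they solve it in linear time if the rules erase prefixes ($yz\to z$). Their main new theorem is that it is also decidable if the rules erase suffixes ($xy\to x$), by an algorithm that is exponential in $|u|$. They conjecture undecidability for rules that erase factors ($xyz\to xz$). They also ask whether deduction is decidable for the term analogues of the last two classes, called variable-lifting and subterm-lifting systems.

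{\em\bf Contributions.}
We reduce the exponential bound to a linear one, extend it to a larger class, and show where the extension must stop. All systems below are finite and convergent, and running times refer to a unit-cost random-access machine.
\begin{enumerate}
\item For every fixed STS of bounded delay (Definition~\ref{def:delay}), right and left divisibility take time $O(|u|+|v|)$ (Theorems~\ref{thm:right} and~\ref{thm:left}). Suffix-erasing and monadic systems have delay $1$. For a fixed delay bound, the right-divisibility algorithm is also polynomial in the size of the system.
\item For every fixed suffix-erasing or prefix-erasing STS, the two-sided problem $wuw'\equiv_S v$ takes linear time as well (Theorem~\ref{thm:two}).
\item Right divisibility is undecidable for a fixed STS whose rules all have the form $abcde\to abde$, where $a,\dots,e$ are letters, even for a fixed $u$ of length three (Theorem~\ref{thm:undec}). With the first result, this classifies factor-erasing systems by the bounds on their two contexts (Corollary~\ref{cor:dich}).
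\item Deduction is undecidable for a fixed linear variable-lifting system and a fixed frame (Theorem~\ref{thm:vl}). Both questions of \cite{DT} on lifting rules thus have negative answers.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{System class} & \textbf{Rules} & \textbf{Status in \cite{DT}} & \textbf{This paper}\\
\midrule
Monadic & $\ell\to r$, $|r|\le1$ & decidable \cite{Book83} & linear\\
Prefix-erasing & $yz\to z$ & linear & linear\\
Suffix-erasing & $xy\to x$ & exponential & linear\\
Factor-erasing & all $|x|\le1$, or all $|z|\le1$ & not treated & linear\\
Factor-erasing & $|x|=|z|=2$, $|y|=1$ & not treated & undecidable\\
Factor-erasing & $xyz\to xz$ & conj.\ undecidable & undecidable\\
\bottomrule
\end{tabular}
\caption{Right divisibility for fixed finite convergent systems. The upper bounds hold for every system of the class, and undecidability holds for some system of the class.}
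\label{tab:results}
\end{table}

{\em\bf Related Works.}
Table~\ref{tab:results} compares our results with \cite{DT}. Normalisation with a stack and the decidability of divisibility for monadic systems are due to Book \cite{Book82,Book83}. Hono, Narendran and Veras \cite{HNV} construct a deterministic pushdown automaton for convergent forward-closed systems, which include the suffix-erasing ones, and use it to solve $uw\equiv_S v$. Combining their automaton with pushdown reachability \cite{BEM} would already give a polynomial bound for right divisibility in that class. Other restrictions on how far a derivation may propagate are studied by Durand and S\'enizergues \cite{DS}.

Our linear bound rests on two ideas from parsing: Cook's tabulation of deterministic pushdown computations \cite{Cook}, and the treatment of an unknown initial stack by Nederhof and Bertsch \cite{NB}. The latter recognise the suffixes of any fixed deterministic context-free language in linear time. For a fixed system, our decision bound for right divisibility can also be obtained by a reduction to their theorem (Remark~\ref{rem:NB}). We have not seen this connection made before. We give a direct proof, because it shows the dependence on the system and produces the description of all multiples of $u$ that the two-sided problem needs.

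Factor-erasing rules are the rules of clearing restarting automata \cite{CM} and, read backwards, of insertion grammars. Insertion grammars of weight three generate every recursively enumerable language up to a quotient by a regular language \cite{KS}. From that line of work \cite{MPS,KS} we take the idea of leaving used symbols in place and moving across them. From Vorel's study of contexts of length two \cite{Vorel} we take the idea of reading a word through labels computed from neighbouring letters. Those constructions concern directed derivations and need not be confluent. Divisibility concerns the congruence, and our construction is designed to be confluent on all words.

For terms, deduction is known to be undecidable for convergent homeomorphic-embedded systems \cite{Bunch} and for convergent simultaneous variable-lifting systems \cite{DT}. The latter construction lifts two variables at once and has a rule that is not left-linear. Theorem~\ref{thm:vl} needs neither feature.

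{\em\bf Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:delay} introduces bounded delay. Section~\ref{sec:linear} gives the linear-time algorithms. Sections~\ref{sec:factor} and~\ref{sec:lifting} give the undecidability results for words and for terms. Section~\ref{sec:conclusion} lists some remaining problems. The auxiliary statements are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

We use the standard terminology of \cite{BN,BO}.

\subsection{String Rewriting}

An STS $S=(\Gamma,R)$ consists of a finite alphabet and a finite set of rules $\ell\to r$ between words. Its size is $\|S\|=|\Gamma|+\sum_{\ell\to r\in R}|\ell r|$. We write $\to_S$ for its rewrite relation, $\equiv_S$ for its congruence, and $\IRR(S)$ for the set of irreducible words. If $S$ is convergent, that is, terminating and confluent, then each word $u$ is congruent to exactly one irreducible word $u^\downarrow$, and $u\to_S^*u^\downarrow$. Reversing both sides of every rule gives the system $S^\rev$, which is convergent whenever $S$ is.

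\subsection{Frames and Deduction}

A frame $\varphi=\nu\widetilde n.\sigma$ consists of a finite set $\widetilde n$ of restricted names and a finite ground substitution $\sigma$. A recipe is a term built from function symbols, names outside $\widetilde n$, and variables in the domain of $\sigma$. For a term rewriting system (TRS) $T$, we write $\varphi\vdash_T t$ if $M\sigma\equiv_T t$ for some recipe $M$. A TRS is \emph{linear} if no variable occurs twice in one side of a rule.

\subsection{Divisibility Problems}

Right, left and two-sided divisibility are defined by
\begin{align*}
u\preceq_S^r v&\iff wu\equiv_S v\text{ for some }w\in\Gamma^*,\\
u\preceq_S^l v&\iff uw\equiv_S v\text{ for some }w\in\Gamma^*,\\
u\preceq_S^{lr} v&\iff wuw'\equiv_S v\text{ for some }w,w'\in\Gamma^*.
\end{align*}
Reversing $S$, $u$ and $v$ exchanges the first two relations and preserves the third. We measure time on a unit-cost random-access machine with words of logarithmic size.

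\section{STS with Bounded Delay}\label{sec:delay}

We first refine the erasing classes of \cite{DT}.

\begin{definition}
Let $m,n\in\mathbb N\cup\{\infty\}$. An STS is \emph{$(m,n)$-factor-erasing} if every rule can be written as $xyz\to xz$ with $y\ne\eps$, $|x|\le m$ and $|z|\le n$. The cases $(0,\infty)$, $(\infty,0)$ and $(\infty,\infty)$ are the \emph{prefix-erasing}, \emph{suffix-erasing} and \emph{factor-erasing} systems.
\end{definition}

For the rest of this section, $S$ is any finite convergent STS. Write each rule as $xy\to xy'$, where $x$ is the longest common prefix of its two sides. Termination forces $y\ne\eps$.

\begin{definition}[Stack machine]
A \emph{configuration} is a pair $(s,z)$ of a \emph{stack} $s\in\IRR(S)$ and an \emph{input} $z\in\Gamma^*$. A configuration $(s,cz)$ with $c\in\Gamma$ has exactly one move.
\begin{itemize}
\item If $sc$ is irreducible, the move is the \emph{push} $(s,cz)\mv(sc,z)$.
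\item Otherwise some left-hand side is a suffix of $sc$. Choose a rule $xy\to xy'$ with the longest such left-hand side, breaking ties by a fixed order, and write $sc=s_0y$. The move is the \emph{rewrite} $(s,cz)\mv(s_0,y'z)$. It \emph{pops} $|y|-1$ letters.
\end{itemize}
The \emph{run} from a configuration is its maximal sequence of moves.
\end{definition}

\begin{definition}[Bounded delay]\label{def:delay}
Let $k\ge1$. The system $S$ has \emph{delay $k$} if, for all $s\in\IRR(S)$ and $c\in\Gamma$, every input in the run from $(s,c)$ has length at most $k$. It has \emph{bounded delay} if it has delay $k$ for some $k$.
\end{definition}

The definition does not bound the number of moves or the number of popped letters.

\begin{lemma}\label{lem:runs}
The run from $(s,z)$ is finite and ends in $((sz)^\downarrow,\eps)$. If $S$ has delay $k$, then every input in a run from a configuration $(w,u)$ belongs to
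\[
Z_u=\{pu' : |p|\le k\text{ and $u'$ is a suffix of }u\}.
\]
\end{lemma}

Following \cite{HNV}, call $S$ \emph{forward-closed} if every reducible word $sc$, with $s\in\IRR(S)$ and $c\in\Gamma$, can be rewritten to its normal form in one step.

\begin{proposition}\label{prop:classes}
Let $S$ be finite and convergent.
\begin{enumerate}
\item If every rule has the form $xy\to xa$ with $a\in\Gamma\cup\{\eps\}$, then $S$ has delay $1$. This covers monadic, suffix-erasing and $(\infty,1)$-factor-erasing systems.
\item If $S$ is forward-closed, then normalising its right-hand sides gives a convergent system of bounded delay with the same congruence.
\end{enumerate}
\end{proposition}

To choose a move, the machine needs only a state of the Aho--Corasick automaton \cite{AhoC}. Let $Q$ consist of $\eps$ and the irreducible proper prefixes of left-hand sides. For $s\in\IRR(S)$, let $\tp(s)$ be the longest suffix of $s$ in $Q$. For $q\in Q$ and $g\in\Gamma^*$, put $q\cdot g=\tp(qg)$ if $qg$ is irreducible, and leave $q\cdot g$ undefined otherwise.

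\begin{lemma}\label{lem:top}
Let $s\in\IRR(S)$ and $q=\tp(s)$. A word $sg$ is irreducible if and only if $q\cdot g$ is defined, and then $\tp(sg)=q\cdot g$. For $c\in\Gamma$, the words $sc$ and $qc$ end in the same left-hand sides.
\end{lemma}

Thus $Q$ is the state set of a partial deterministic automaton. If $t=c_1\cdots c_m$ and $q\cdot t$ is defined, we record the transitions taken in the \emph{annotated word}
\[
\ann(q,t)=(q,c_1)\,(q\cdot c_1,c_2)\cdots(q\cdot c_1\cdots c_{m-1},c_m).
\]

\section{Right divisibility problem is linear-time decidable for finite convergent STS of bounded delay}\label{sec:linear}

Throughout this section, $k$ is a constant and $S$ is a finite convergent STS of delay $k$. By Lemma~\ref{lem:runs}, $u\preceq_S^r v$ holds exactly when some initial stack $w$ satisfies $(w,u)\mv^*(v^\downarrow,\eps)$. We cut such a run each time its stack reaches a new minimum height. Only linearly many different pieces can occur, whatever $w$ is.

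\begin{definition}[Excursions]
The \emph{excursion} from $(s,z)$ is the run from $(s,z)$ up to and including the first move that makes the stack shorter than $s$. If this move leads to $(s',z')$, the \emph{outcome} is $\Exit(|s|-|s'|,z')$. If there is no such move, the excursion is the whole run. It then ends in some $(st,\eps)$, and the outcome is $\Halt(t)$.
\end{definition}

\begin{lemma}\label{lem:rec}
The outcome and the length of the excursion from $(s,z)$ depend only on $q=\tp(s)$ and $z$. The outcome $E(q,z)$ satisfies the following recurrence, in which every pair consulted has a strictly shorter excursion than $(q,z)$.
\begin{enumerate}
\item $E(q,\eps)=\Halt(\eps)$.
\item Suppose the first move is a rewrite that pops $d$ letters and leaves the input $z'$. Then $E(q,z)=\Exit(d,z')$ if $d\ge1$, and $E(q,z)=E(q,z')$ if $d=0$.
\item Suppose $z=cz_0$ and the first move is a push. Then
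\[
E(q,z)=\begin{cases}
\Halt(ct)&\text{if }E(q\cdot c,z_0)=\Halt(t),\\
E(q,z')&\text{if }E(q\cdot c,z_0)=\Exit(1,z'),\\
\Exit(d-1,z')&\text{if }E(q\cdot c,z_0)=\Exit(d,z'),\ d\ge2.
\end{cases}
\]
\end{enumerate}
\end{lemma}

Call $(q,z)$ \emph{live for $u$} if $(w,u)\mv^*(s,z)$ for some $w,s\in\IRR(S)$ with $\tp(s)=q$. Put $N_u=|Q|\,(|\Gamma|+1)^k(|u|+1)$. We evaluate the recurrence with memoisation. The word in an outcome $\Halt(ct)$ is stored as one new \emph{cell}, which holds $c$, the length $|ct|$ and a pointer to $t$.

\begin{lemma}\label{lem:table}
At most $N_u$ pairs are live for $u$. After preprocessing $S$ in polynomial time, any $j$ evaluations of $E$ at live pairs take total time $O(N_u+j)$ and create at most $N_u$ cells. Moreover, $|u^\downarrow|\le N_u$, and $u^\downarrow$ can be computed in time $O(N_u)$.
\end{lemma}

\begin{definition}[Exit graph]
The vertices of the \emph{exit graph} are the pairs $(q,z)$. There is an edge from $(q,z)$ to $(q',z')$ if $E(q,z)=\Exit(d,z')$ and $q'\cdot g=q$ for some $g\in\Gamma^d$. We label the edge with one such $g$. Let $G_u$ be the set of vertices reachable from $\{(q,u):q\in Q\}$.
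\end{definition}

The next lemma describes all multiples of $u$ at once.

\begin{lemma}[Normal forms of multiples]\label{lem:multiples}
Every vertex of $G_u$ is live for $u$, and
\[
\{(wu)^\downarrow:w\in\Gamma^*\}
=\bigcup_{\substack{(q,z)\in G_u\\ E(q,z)=\Halt(t)}}\{st: s\in\IRR(S),\ \tp(s)=q\}.
\]
More precisely, if a path from some $(q_0,u)$ to such a vertex $(q,z)$ has labels $g_1,\dots,g_m$, then $sg_m\cdots g_1u\equiv_S st$ for every $s\in\IRR(S)$ with $\tp(s)=q$.
\end{lemma}

\begin{algorithm}[t]
\caption{Right divisibility under bounded delay}\label{alg:right}
\begin{algorithmic}[1]
\Require A finite convergent STS $S$ of delay $k$, and $u,v\in\Gamma^*$
\State Compute $v^\downarrow$, and $\tp(s)$ for each prefix $s$ of $v^\downarrow$
\State Compute $G_u$ by graph search, evaluating $E$ with memoisation
\ForAll{$(q,z)\in G_u$ with an outcome $E(q,z)=\Halt(t)$}
\State \Return \textsc{Yes} \textbf{if} $v^\downarrow=st$ for a word $s$ with $\tp(s)=q$
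\EndFor
\State \Return \textsc{No}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear-Time Right Divisibility]\label{thm:right}
For each $k$ there is a polynomial $P$ with the following property. Given a finite convergent STS $S$ of delay $k$ and words $u,v$, one can decide whether $u\preceq_S^r v$, and find a witness if there is one, in time $P(\|S\|)\,(|u|+|v|+1)$. In particular, right divisibility takes time $O(|u|+|v|)$ for every fixed finite convergent suffix-erasing STS.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:right} is correct by Lemma~\ref{lem:multiples}. Its first line takes time $O(N_v)$ by Lemmas~\ref{lem:table} and~\ref{lem:top}.

In every outcome $\Exit(d,z')$, the number $d$ is less than the length of some left-hand side. For all such $d$ and all $q,q'\in Q$, we precompute a word $g\in\Gamma^d$ with $q'\cdot g=q$, if one exists. This is a search for paths of given length in the automaton $Q$, and takes time polynomial in $\|S\|$. The graph search then visits at most $N_u$ vertices, all live, each with at most $|Q|$ outgoing edges. By Lemma~\ref{lem:table}, it takes time $O(|Q|N_u)$.

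To make each final test take constant time, we store in every cell a bit that tells whether its word is a suffix of $v^\downarrow$. The word $ct$ is such a suffix exactly when $t$ is a proper suffix and the letter of $v^\downarrow$ at position $|v^\downarrow|-|t|$ is $c$. So the bit is computed in constant time when the cell is created. If $t$ is a suffix, its length identifies $s$, and we look up $\tp(s)$.

Finally, the search finds a path of fewer than $N_u$ edges to the successful vertex. Lemma~\ref{lem:multiples} turns it into a witness of length at most $N_v+\|S\|N_u$. The last assertion follows from Proposition~\ref{prop:classes}.
\end{proof}

\begin{example}
Take the convergent suffix-erasing system $\{ac\to\eps,\ bc\to\eps\}$, with $u=c^n$ and $v=\eps$. The irreducible witnesses are the $2^n$ words of $\{a,b\}^n$, and the backward search of \cite{DT} lists all of them. Here $Q=\{\eps,a,b\}$, so $G_u$ has at most $3(n+1)$ vertices $(q,c^i)$. For $i\ge1$ we have $E(a,c^i)=\Exit(1,c^{i-1})$. The path $(a,c^n),\dots,(a,c),(\eps,\eps)$ gives the witness $a^n$.
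\end{example}

\begin{remark}\label{rem:NB}
For fixed $S$, the stack machine shows that $\{x\#(x^\downarrow)^\rev:x\in\Gamma^*\}$ is a deterministic context-free language. Moreover, $u\preceq_S^r v$ holds exactly when $u\#(v^\downarrow)^\rev$ is a suffix of one of its words. This is the reduction to \cite{NB} mentioned in the introduction.
\end{remark}

Bounded delay is not defined symmetrically, so left divisibility needs its own argument. We use the following classical fact \cite{Buchi,BEM}. Given a configuration $\kappa$ of a pushdown system and a control state $p$, the stacks $\alpha$ such that $(p,\alpha)$ is reachable from $\kappa$ form a regular language. So do the stacks $\alpha$ such that $\kappa$ is reachable from $(p,\alpha)$.

\begin{theorem}\label{thm:left}
For every fixed finite convergent STS of bounded delay, left divisibility is decidable in time $O(|u|+|v|)$.
\end{theorem}

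\begin{proof}
By Lemma~\ref{lem:table}, we may assume that $u$ and $v$ are irreducible. We turn the stack machine into a fixed pushdown system. It stores $s$ as $[s]=\bot\ann(\eps,s)$, whose last symbol determines $\tp(s)$. It keeps an input of length at most $k$ in its control state. In the state $p_0$ for the empty input, it guesses a new input letter. Using auxiliary states, we arrange that each transition reads the top symbol and then pushes one symbol, pops one, or leaves the stack unchanged. Since $S$ has delay $k$, we have $u\preceq_S^l v$ if and only if $(p_0,[u])\Rightarrow^*(p_0,[v])$.

For each control state $p$ and stack symbol $\gamma$, the languages
\[
A_{p,\gamma}=\{\alpha:(p_0,\gamma\alpha)\Rightarrow^*(p,\gamma)\},\qquad
B_{p,\gamma}=\{\beta:(p,\gamma)\Rightarrow^*(p_0,\gamma\beta)\}
\]
are regular. The required computation exists exactly when $[u]=\pi\gamma\alpha$ and $[v]=\pi\gamma\beta$ for some $\pi$, $p$, $\gamma$, $\alpha\in A_{p,\gamma}$ and $\beta\in B_{p,\gamma}$. Indeed, given a computation, cut it at a configuration $(p,\pi\gamma)$ of least height. The prefix $\pi\gamma$ is never changed and $\pi$ is never read. Conversely, the two computations remain valid on top of $\pi$.

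Scan $[u]$ and $[v]$ from right to left with fixed deterministic automata for the reversals of these languages. This marks every suffix with the languages that contain it. One pass over the common prefix of $[u]$ and $[v]$ then tests the condition.
\end{proof}

\begin{corollary}\label{cor:both}
Let $S$ be a fixed finite convergent STS such that $S$ or $S^\rev$ has bounded delay. Then right and left divisibility for $S$ are decidable in linear time.
\end{corollary}

We now turn to two-sided divisibility, and assume that $S$ is suffix-erasing. Call a pair $(q,c)$, with $q\cdot c$ defined, \emph{removable} if there is a rule $xy_1cy_2\to x$ such that $xy_1$ is a suffix of $q$. Let $\core(q,t)$ be $\ann(q,t)$ with its longest suffix of removable pairs deleted. The following lemma restates, in mirror image, the description of minimal suffix multiples in \cite[Section~4]{DT}.

\begin{lemma}\label{lem:core}
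Let $S$ be finite, convergent and suffix-erasing, and let $s,v\in\IRR(S)$. Then $s\preceq_S^l v$ if and only if $\core(\eps,s)$ is a prefix of $\ann(\eps,v)$.
\end{lemma}

\begin{theorem}\label{thm:two}
For every fixed finite convergent STS that is suffix-erasing or prefix-erasing, two-sided divisibility is decidable in time $O(|u|+|v|)$.
\end{theorem}

\begin{proof}
By reversal we may assume that $S$ is suffix-erasing. Normalise $v$ and put $V=\ann(\eps,v)$. By Lemma~\ref{lem:multiples}, it suffices to decide, for each $(q,z)\in G_u$ with $E(q,z)=\Halt(t)$, whether
\begin{equation}\label{eq:two}
st\preceq_S^l v\quad\text{for some $s\in\IRR(S)$ with }\tp(s)=q.
\end{equation}

If $\core(q,t)$ is empty, then $\core(\eps,st)=\core(\eps,s)$. By Lemma~\ref{lem:core}, \eqref{eq:two} then says that $q$ is reachable by removable transitions from $\tp(v')$ for some prefix $v'$ of $v$. The set of these states is computed once, in linear time.

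If $\core(q,t)$ is nonempty, then $\core(\eps,st)=\ann(\eps,s)\core(q,t)$. So \eqref{eq:two} implies that $\core(q,t)$ is a factor of $V$. Conversely, an occurrence of $\core(q,t)$ in $V$ is preceded by $\ann(\eps,s)$ for a prefix $s$ of $v$. The first pair of the occurrence shows that $\tp(s)=q$, so \eqref{eq:two} holds. Let $\mu(q,t)$ be the length of the longest prefix of $\ann(q,t)$ that is a factor of $V$. In this case, \eqref{eq:two} is therefore equivalent to $|\core(q,t)|\le\mu(q,t)$.

It remains to store these two numbers in each cell, in constant time per cell. In Lemma~\ref{lem:rec}, an outcome is copied only between pairs with the same state, so each cell has a well-defined state $q$. A new cell satisfies $\ann(q,ct)=(q,c)\ann(q\cdot c,t)$. The length of its core is $0$ if $(q,c)$ is removable and $\core(q\cdot c,t)$ is empty. Otherwise it is $1+|\core(q\cdot c,t)|$.

For $\mu$ we use the suffix automaton of $V^\rev$ \cite{Blumer,Croch}. Over a fixed alphabet it is built in linear time, together with its transition function $\delta$, its tree of suffix links, and the length $\operatorname{len}(p)$ of the longest word leading to each state $p$. The standard matching procedure keeps the state $p$ and the length $\mu$ of the longest suffix of a text that is a factor of $V^\rev$. When a letter $e$ is appended to the text, the new pair is $(\delta(p,e),\mu+1)$ if $\delta(p,e)$ is defined. Otherwise it is $(\delta(p',e),\operatorname{len}(p')+1)$, where $p'$ is the nearest suffix-link ancestor of $p$ with an $e$-transition. If there is no such ancestor, it is the initial state with length $0$.

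One top-down pass over the tree tabulates $p'$ for all $p$ and $e$, after which every update takes constant worst-case time. Each cell stores the pair for the text $\ann(q,t)^\rev$, and creating a cell appends one letter to this text.
\end{proof}

\section{Right divisibility problem is undecidable for a finite convergent factor-erasing STS}\label{sec:factor}

Read backwards, a rule $abcde\to abde$ splits the gap between $b$ and $d$ in two, and it can inspect the neighbouring gap on each side. We will store a computation in the gaps of a word. We first describe the computation on gap labels, and then realise the labels by letters.

\subsection{A machine on labels}

A \emph{two-stack machine} has a finite set $K$ of states, containing $q_0$ and $f$, and a finite stack alphabet $\Delta$. Its configurations are the words $\alpha q\beta$ with $q\in K$ and $\alpha,\beta\in\Delta^*$. They are rewritten by finitely many instructions of four kinds: pushes $q\to Xp$ and $q\to pX$, right pops $qX\to p$, and left pops $Xq\to p$. The machine \emph{accepts} $\xi\in\Delta^*$ if $q_0\xi$ can be rewritten to some $\alpha f$. Two stacks simulate a Turing machine \cite{HU}, and the right stack can be emptied on halting. So we can fix a machine for which acceptance is undecidable.

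We may assume that $K$ is partitioned into $K_\sL$ and $K_\sR$, that left pops start in $K_\sL$, that right pops start in $K_\sR$, and that $f\in K_\sR$. To achieve this, replace each left pop $Xq\to p$ by $q\to Xq'$, $Xq'\to q''$ and $Xq''\to p$, with new states $q',q''$, and let $K_\sL$ consist of the new states. We then add a \emph{filler} $\square\notin\Delta$, with the pops $q\square\to q$ for $q\in K_\sR$ and $\square q\to q$ for $q\in K_\sL$.

The finite set $\Lambda$ of \emph{labels} consists of:
\begin{itemize}
\item two copies $\sL=\{X_\sL\}$ and $\sR=\{X_\sR\}$ of $\Delta\cup\{\square\}$;
\item two copies $q^+$ and $q^-$ of each state $q$;
\item labels $\rho_i,\rho_i'$ for each right pop $i$, and $\lambda_i,\lambda_i'$ for each left pop $i$.
\end{itemize}
Each instruction contributes the following \emph{productions}, for all $A\in\sL$, all $C\in\sR$ and both signs of $q^\pm$. Every production replaces the middle one of three labels by two labels, and leaves the outer two unchanged.
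\[
\begin{array}{lr@{\ \gen\ }ll}
q\to Xp: & A\,q^\pm\,C & A\,X_\sL\,p^+\,C & \text{(P1)}\\
q\to pX: & A\,q^\pm\,C & A\,p^-\,X_\sR\,C & \text{(P2)}\\[2mm]
i=(qX\to p): & q^\pm\,X_\sR\,C & q^\pm\,\rho_i\,\rho_i'\,C & \text{(R1)}\\
 & A\,q^\pm\,\rho_i & A\,\square_\sL\,\square_\sL\,\rho_i & \text{(R2)}\\
 & A\,\rho_i\,\rho_i' & A\,\square_\sL\,\square_\sL\,\rho_i' & \text{(R3)}\\
 & A\,\rho_i'\,C & A\,\square_\sL\,p^+\,C & \text{(R4)}\\[2mm]
i=(Xq\to p): & A\,X_\sL\,q^\pm & A\,\lambda_i'\,\lambda_i\,q^\pm & \text{(L1)}\\
 & \lambda_i\,q^\pm\,C & \lambda_i\,\square_\sR\,\square_\sR\,C & \text{(L2)}\\
 & \lambda_i'\,\lambda_i\,C & \lambda_i'\,\square_\sR\,\square_\sR\,C & \text{(L3)}\\
 & A\,\lambda_i'\,C & A\,p^-\,\square_\sR\,C & \text{(L4)}
\end{array}
\]
We also write $\gen$ for the induced rewrite relation on $\Lambda^*$. For an input $\xi$, with copy $\xi_\sR\in\sR^*$, put
\[
W_\xi=\square_\sL\,q_0^+\,\xi_\sR\,\square_\sR\,\square_\sR .
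\]
Let $\theta$ be the label $\rho_i'$ of the instruction $i=(f\square\to f)$.

\begin{lemma}[No long overlaps]\label{lem:overlap}
No word of length $2$ or $3$ is both a suffix of a right-hand side of a production and a prefix of a right-hand side. No right-hand side is a factor of $W_\xi$.
\end{lemma}

\begin{lemma}[Simulation]\label{lem:sim}
The machine accepts $\xi$ if and only if $W_\xi\gen^*W$ for some $W$ ending in $f^+\square_\sR$. In that case the derivation can be chosen so that its last step replaces a second-to-last label $\theta$ by $\square_\sL f^+$.
\end{lemma}

\subsection{From labels to letters}

Identify $\Lambda$ with the additive group $\mathbb Z/|\Lambda|\mathbb Z$ in any way, and let $\Gamma_0=\Lambda\times\Lambda$. For letters $a=(a',a'')$ and $b=(b',b'')$, put $\langle a,b\rangle=a''+b'$. For a nonempty word, put
\[
\gap(a_0a_1\cdots a_n)=\langle a_0,a_1\rangle\langle a_1,a_2\rangle\cdots\langle a_{n-1},a_n\rangle\in\Lambda^n .
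\]
Any gap can be split into any two labels $B_1,B_2$ by inserting one letter, because
\begin{equation}\label{eq:split}
\gap(bcd)=B_1B_2\iff c=(B_1-b'',\,B_2-d').
\end{equation}
Let $S_0$ be the STS over $\Gamma_0$ with the rules
\[
abcde\to abde\qquad\text{whenever $\gap(abde)\gen\gap(abcde)$ is a production.}
\]

\begin{lemma}\label{lem:S0}
\begin{enumerate}
\item In any word, the starting positions of two distinct redexes of $S_0$ differ by at least three. The system $S_0$ is convergent.
\item If $v'\to_{S_0}v$, then $\gap(v)\gen\gap(v')$. Conversely, for every step $\gap(v)\gen W$, inserting a letter into the rewritten gap gives a word $v'$ with $v'\to_{S_0}v$ and $\gap(v')=W$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:undec}
There are a finite convergent STS $S_0$, all of whose rules have the form $abcde\to abde$ for letters $a,\dots,e$, and a word $u_0$ of length three, such that $\{v\in\IRR(S_0):u_0\preceq_{S_0}^r v\}$ is undecidable.
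\end{theorem}

\begin{proof}
Define the letters $o=(\square_\sR,0)$ and $c_0=(\square_\sL-\theta+\square_\sR,\ f^+-\square_\sR)$, and let $u_0=c_0oo$. Then $\gap(u_0)=f^+\square_\sR$. For $W_\xi=B_1\cdots B_n$, put
\[
v_\xi=(0,0)(B_1,0)\cdots(B_n,0).
\]
This word ends in $oo$ and satisfies $\gap(v_\xi)=W_\xi$. It is irreducible by Lemma~\ref{lem:overlap}. We show that $u_0\preceq_{S_0}^r v_\xi$ exactly when the machine accepts $\xi$.

Suppose $wu_0\equiv_{S_0}v_\xi$. By convergence, $wu_0\to_{S_0}^*v_\xi$. Hence $W_\xi\gen^*\gap(wu_0)$ by Lemma~\ref{lem:S0}. The last word ends in $f^+\square_\sR$, so $\xi$ is accepted by Lemma~\ref{lem:sim}.

Suppose $\xi$ is accepted, and take the derivation given by the second part of Lemma~\ref{lem:sim}. By Lemma~\ref{lem:S0}, it is realised by successive insertions into $v_\xi$, which produce a word $v'$ with $v'\to_{S_0}^*v_\xi$. No insertion changes the last two letters. The last insertion therefore turns a suffix $boo$ with $\langle b,o\rangle=\theta$ into $bcoo$ with $\gap(bco)=\square_\sL f^+$. Here $b''=\theta-\square_\sR$, so $c=c_0$ by \eqref{eq:split}. Thus $v'$ ends in $u_0$.
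\end{proof}

\begin{corollary}[Sharp boundary]\label{cor:dich}
Let $m,n\in\mathbb N\cup\{\infty\}$. If $\min(m,n)\le1$, right divisibility is decidable in linear time for every fixed finite convergent $(m,n)$-factor-erasing STS. If $\min(m,n)\ge2$, it is undecidable for some such STS.
\end{corollary}

\begin{proof}
In the first case, $S$ or $S^\rev$ has delay $1$ by Proposition~\ref{prop:classes}, and Corollary~\ref{cor:both} applies. In the second case, take $S_0$.
\end{proof}

By reversal, left divisibility has the same boundary.

\section{Deduction for Lifting Term Rewriting Systems}\label{sec:lifting}

\subsection{Subterm lifting}

\begin{definition}[Lifting rules \cite{DT}]
A \emph{subterm-lifting} rule has the form $C[D[t]]\to C[t]$, for one-hole contexts $C$ and $D\ne\circ$ and a term $t$. It is \emph{variable-lifting} if $t$ is a variable. A TRS has one of these properties if all its rules do.
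\end{definition}

Read the letters of $S_0$ as unary symbols, so that a word $w$ becomes a context $\overline w(\circ)$. The rules become the subterm-lifting rules $a(b(c(d(e(x)))))\to a(b(d(e(x))))$. Rewriting preserves the name at the bottom of a term. Hence $\overline v(n)$ is deducible from $\nu n.\{h\mapsto\overline{u_0}(n)\}$ exactly when some recipe $\overline w(h)$ yields it, that is, when $u_0\preceq_{S_0}^r v$.

\begin{corollary}
Deduction is undecidable for a fixed finite convergent subterm-lifting TRS over a unary signature.
\end{corollary}

\subsection{Variable lifting}

A variable-lifting rule cannot inspect the term that it lifts, so it cannot delete $c$ while checking $d$ and $e$. We therefore separate the check from the deletion.

Take a binary symbol for each letter of $\Gamma_0$, a unary symbol $\lk$ and a constant $\diamond$. Write $a[s]\,t$ for $a(s,t)$, associating to the right. We regard $a_1[s_1]\cdots a_m[s_m]\,t$ as a list of \emph{entries} $a_i[s_i]$. The TRS $T_0$ has, for each rule $abcde\to abde$ of $S_0$, the rule
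\begin{equation}\tag{V1}
\begin{aligned}
&a[\lk(x_1)]\;b[\lk(x_2)]\;c[\lk(x_3)]\;d[\lk(x_4)]\;e[\lk(x_5)]\;y\\
&\qquad\to a[\lk(x_1)]\;b[\lk(x_2)]\;c[x_3]\;d[\lk(x_4)]\;e[\lk(x_5)]\;y,
\end{aligned}
\end{equation}
and, for each $c\in\Gamma_0$, the rule
\begin{equation}\tag{V2}
c[\diamond]\;y\to y .
\end{equation}

\begin{lemma}\label{lem:T0}
The TRS $T_0$ is finite, linear, variable-lifting and convergent.
\end{lemma}

\begin{theorem}\label{thm:vl}
There are a finite linear convergent variable-lifting TRS $T_0$, with symbols of arity at most two, and a frame $\varphi_0$ with one message, such that $\{t:\varphi_0\vdash_{T_0}t\}$ is undecidable.
\end{theorem}

\begin{proof}
Fix a name $n$ and put $\enc(a_1\cdots a_m)=a_1[\lk(\diamond)]\cdots a_m[\lk(\diamond)]\,n$. Let $\varphi_0=\nu n.\sigma$, where $\sigma=\{h\mapsto\enc(u_0)\}$. Let $v\in\IRR(S_0)$, so that $\enc(v)$ is irreducible. By Theorem~\ref{thm:undec}, it suffices to prove that $\varphi_0\vdash_{T_0}\enc(v)$ if and only if $u_0\preceq_{S_0}^r v$.

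Suppose $wu_0\to_{S_0}^*v$. Replacing $n$ by $h$ in $\enc(w)$ gives a recipe that evaluates to $\enc(wu_0)$. Each step of $S_0$ is simulated by (V1) followed by (V2), so this term reduces to $\enc(v)$.

Conversely, suppose $M\sigma\to_{T_0}^*\enc(v)$ for a recipe $M$. Every term has a unique form $a_1[s_1]\cdots a_m[s_m]\,t_0$ in which the root of $t_0$ is not binary. No rewrite step changes the root symbol of this final part $t_0$. For $\enc(v)$ the symbol is $n$. Since $n$ does not occur in $M$, the final part of $M$ must be $h$. After normalising the arguments of the entries, convergence gives a reduction
\[
t=a_1[s_1]\cdots a_m[s_m]\,\enc(u_0)\ \to_{T_0}^*\ \enc(v)
\]
in which all $s_i$ are irreducible. A step on the main list either removes an entry or replaces its argument by a subterm. So the arguments stay irreducible, and every step of this reduction is on the main list.

For a term $t'$ in the reduction, let $\word(t')$ be the sequence of letters of those entries whose argument has root $\lk$. Then $\word(t)=wu_0$ for some $w$. A (V2) step does not change $\word$. A (V1) step matches five consecutive entries, all of which contribute to $\word$. If the instance of $x_3$ has root $\lk$, the step does not change $\word$. Otherwise it applies the rule $abcde\to abde$ to it. Hence $wu_0\to_{S_0}^*\word(\enc(v))=v$.
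\end{proof}

\begin{remark}
Arity two is necessary. If all arities are at most one, variable-lifting rules are suffix-erasing. A target that ends in a constant or a public name is then its own recipe. Any other target requires one right-divisibility test for each message of the frame that ends in the same name.
\end{remark}

\section{Conclusion and Further Research}\label{sec:conclusion}

For fixed finite convergent systems, right divisibility takes linear time whether the rules erase prefixes or suffixes. It still does if one letter of context is allowed on the other side of the erased factor. Two letters of context on both sides make the problem undecidable. Deduction for convergent variable-lifting systems becomes undecidable as soon as binary symbols are allowed.

Several questions remain. Corollary~\ref{cor:dich} imposes the same pair of bounds on all rules, so it does not settle the class of convergent systems that mix prefix-erasing and suffix-erasing rules. We do not know whether Theorem~\ref{thm:two} extends to all systems of bounded delay. We have also not considered static equivalence, which is raised in \cite{DT}.

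\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:runs}}

A push preserves the word $sz$ and shortens $z$. A rewrite applies one rule of $S$ to $sz$. Since $S$ terminates, the run is finite. Its last configuration has empty input and an irreducible stack congruent to the original $sz$.

A move remains valid when a word is appended to the input. For $u=u_1\cdots u_n$, the run from $(w,u)$ therefore consists of $n$ phases. Phase $i$ is the run from some $(s,u_i)$, with $u_{i+1}\cdots u_n$ appended to each input. If $S$ has delay $k$, all these inputs lie in $Z_u$.\qed

\subsection{Proof of Proposition~\ref{prop:classes}}

(1) After the longest common prefix of a rule is removed, at most one letter of its right-hand side remains. So no move increases the length of the input. For monadic rules take $x=\eps$. A rule $xyz\to xz$ with $|z|\le1$ has the required form with $a=z$.

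(2) The new system has the same irreducible words, and each of its steps is a nonempty reduction of $S$. It therefore terminates and assigns to each word the same unique normal form as $S$. Hence it is convergent and has the same congruence.

Let $s$ be irreducible and $sc$ reducible. By forward closure, $sc=s_1\ell_1$ for a rule $\ell_1\to r_1$ of $S$ with $s_1r_1$ irreducible. The rule $\ell\to r$ chosen by the machine of the new system has $\ell=p\ell_1$ for some suffix $p$ of $s_1$. Both $r$ and $pr_1$ are irreducible and congruent to $\ell$, so $r=pr_1$. The first move from $(s,c)$ thus leads to $(s_0,y')$ with $s_0y'=s_1r_1$ irreducible, and only pushes follow. So any $k\ge1$ that bounds the lengths of the new right-hand sides is a delay.\qed

\subsection{Proof of Lemma~\ref{lem:top}}

The case $g=\eps$ is immediate. Otherwise, consider an occurrence in $sg$ of a left-hand side, or of a word of $Q$, whose last letter lies in $g$. The part of it that lies in $s$ is empty or an irreducible proper prefix of a left-hand side. This part belongs to $Q$, so it is a suffix of $q$, and the occurrence lies within $qg$. Since $s$ is irreducible, this applies to every occurrence of a left-hand side in $sg$. It also applies to every nonempty suffix of $sg$ in $Q$. All three claims follow.\qed

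\subsection{Proof of Lemma~\ref{lem:rec}}

Every move of the excursion starts from a stack of the form $st$. By Lemma~\ref{lem:top}, the kind of move, the number of popped letters and the new input are determined by the current input and by $\tp(st)=q\cdot t$. By induction, the excursions from two stacks with the same state $q$ perform the same operations. They therefore have the same length and outcome.

Cases (1) and (2) follow from the definition. In case (3), the push is followed by the excursion from $(sc,z_0)$. If that excursion halts in $(sct,\eps)$, the outcome is $\Halt(ct)$. If it exits with $d=1$, the machine is in $(s,z')$, and the excursion from $(s,z')$ follows. If it exits with $d\ge2$, it has removed $c$ and $d-1$ letters of $s$. In every case, the excursions consulted are parts of the given excursion that omit its first move.\qed

\subsection{Proof of Lemma~\ref{lem:table}}

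By Lemma~\ref{lem:runs}, live pairs lie in $Q\times Z_u$, which has at most $N_u$ elements. A word $z\in Z_u$ is determined by its length and its first $\min(k,|z|)$ letters, because the rest is a suffix of $u$. We use this representation to index a table of size $O(N_u)$. Once the moves for all $(q,c)\in Q\times\Gamma$ have been tabulated, a move updates the representation in constant time.

The pairs consulted by the recurrence at a live pair come from later configurations of the same run, so they are live. Their excursions are shorter, so no pair is called during its own evaluation. Each pair is therefore evaluated at most once. An evaluation makes at most two calls, creates at most one cell, and otherwise takes constant time.

Finally, $(\eps,u)$ is live and $E(\eps,u)=\Halt(u^\downarrow)$, since an empty stack cannot become shorter. The list for $u^\downarrow$ consists of distinct cells, so its length is at most $N_u$.\qed

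\subsection{Proof of Lemma~\ref{lem:multiples}}

Consider an edge from $(q,z)$ to $(q',z')$ with label $g$, and any $s'\in\IRR(S)$ with $\tp(s')=q'$. By Lemma~\ref{lem:top}, $s'g$ is irreducible and $\tp(s'g)=q$. Since $E(q,z)=\Exit(|g|,z')$, we have $(s'g,z)\mv^*(s',z')$.

Now take a path from $(q_0,u)$ to $(q,z)$ with labels $g_1,\dots,g_m$, and any $s\in\IRR(S)$ with $\tp(s)=q$. Applying the observation to the edges, from last to first, shows that $w=sg_m\cdots g_1$ is irreducible and $(w,u)\mv^*(s,z)$. The choice $s=q$ shows that $(q,z)$ is live. If $E(q,z)=\Halt(t)$, the run ends in $(st,\eps)$, so $(wu)^\downarrow=st$. This proves one inclusion and the last assertion.

For the other inclusion, we may assume that $w$ is irreducible. Put $(s_0,z_0)=(w,u)$. As long as the excursion from $(s_i,z_i)$ exits, let $(s_{i+1},z_{i+1})$ be its last configuration. Then $s_i=s_{i+1}g$ for a nonempty word $g$, and $\tp(s_{i+1})\cdot g=\tp(s_i)$. So the pairs $(\tp(s_i),z_i)$ form a path in the exit graph. The stacks $s_i$ get shorter, so some excursion has an outcome $\Halt(t)$. For that index $i$, we have $(wu)^\downarrow=s_it$.\qed

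\subsection{Proof of Lemma~\ref{lem:core}}

Suppose $(\tp(s'),c)$ is removable by the rule $xy_1cy_2\to x$. Then $s'$ ends in $xy_1$, so $s'cy_2y_1\to_S s'$ and $s'c\preceq_S^l s'$. Repeating this gives $s\preceq_S^l s_1$, where $s_1$ is the prefix of $s$ of length $|\core(\eps,s)|$. If $\core(\eps,s)$ is a prefix of $\ann(\eps,v)$, then $s_1$ is a prefix of $v$. Hence $s\preceq_S^l v$.

Conversely, suppose $(s,w)\mv^*(v,\eps)$, and let $s_1$ be a shortest stack in this run. It is a prefix of both $s$ and $v$. Write $s=s'cs''$ with $|s'|\ge|s_1|$, and consider the first move that pops this occurrence of $c$. Its rule has the form $xy_1cy_2\to x$, where $xy_1$ is a suffix of $s'$. The word $xy_1$ belongs to $Q$, so it is a suffix of $\tp(s')$. Thus every pair of $\ann(\eps,s)$ after position $|s_1|$ is removable. It follows that $\core(\eps,s)$ is a prefix of $\ann(\eps,s_1)$, and hence of $\ann(\eps,v)$.\qed

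\subsection{Proof of Lemma~\ref{lem:overlap}}

Replace each label by its kind, which is one of $\sL,\sR,{+},{-},\rho,\rho',\lambda,\lambda'$. The right-hand sides, with their prefixes and suffixes, are as follows.
\[
\begin{array}{ll|ll|ll}
 & \text{right side} & \text{prefix} & \text{suffix} & \text{prefix} & \text{suffix}\\ \hline
\text{P1, R4} & \sL\sL{+}\sR & \sL\sL & {+}\sR & \sL\sL{+} & \sL{+}\sR\\
\text{P2, L4} & \sL{-}\sR\sR & \sL{-} & \sR\sR & \sL{-}\sR & {-}\sR\sR\\
\text{R1} & {\pm}\rho\rho'\sR & {\pm}\rho & \rho'\sR & {\pm}\rho\rho' & \rho\rho'\sR\\
\text{R2} & \sL\sL\sL\rho & \sL\sL & \sL\rho & \sL\sL\sL & \sL\sL\rho\\
\text{R3} & \sL\sL\sL\rho' & \sL\sL & \sL\rho' & \sL\sL\sL & \sL\sL\rho'\\
\text{L1} & \sL\lambda'\lambda{\pm} & \sL\lambda' & \lambda{\pm} & \sL\lambda'\lambda & \lambda'\lambda{\pm}\\
\text{L2} & \lambda\sR\sR\sR & \lambda\sR & \sR\sR & \lambda\sR\sR & \sR\sR\sR\\
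\text{L3} & \lambda'\sR\sR\sR & \lambda'\sR & \sR\sR & \lambda'\sR\sR & \sR\sR\sR
\end{array}
\]
For each length, the prefix column and the suffix column have no entry in common. A factor of $W_\xi$ of length four has kind $\sL{+}\sR\sR$, ${+}\sR\sR\sR$ or $\sR\sR\sR\sR$. None of these is the kind of a right-hand side.\qed

\subsection{Proof of Lemma~\ref{lem:sim}}

Call a word \emph{stable} if it has the form $\alpha q^\pm\beta$ with nonempty $\alpha\in\sL^*$ and $\beta\in\sR^*$. It \emph{represents} the configuration obtained by dropping fillers, subscripts and signs. The word $W_\xi$ is stable and represents $q_0\xi$.

Only (P1), (P2), (R1) and (L1) can apply to a stable word. The first two carry out their instruction and give a stable word. If (R1) is applied, then $q\in K_\sR$, so no production (L1) exists for $q$. Each of the next three steps is then the only one possible:
\[
\alpha q^\pm X_\sR\beta
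\gen\alpha q^\pm\rho_i\rho_i'\beta
\gen\alpha\square_\sL^2\rho_i\rho_i'\beta
\gen\alpha\square_\sL^4\rho_i'\beta
\gen\alpha\square_\sL^5p^+\beta .
\]
Likewise, if (L1) is applied, then $q\in K_\sL$ and the continuation is forced:
\[
\alpha X_\sL q^\pm\beta
\gen\alpha\lambda_i'\lambda_iq^\pm\beta
\gen\alpha\lambda_i'\lambda_i\square_\sR^2\beta
\gen\alpha\lambda_i'\square_\sR^4\beta
\gen\alpha p^-\square_\sR^5\beta .
\]
In both displays $\alpha$ and $\beta$ are nonempty, so the last word is stable. If $X\in\Delta$, the represented configuration changes by the instruction $i$. If $X=\square$, it does not change.

None of the six intermediate words ends in $f^+\square_\sR$. For $\alpha\lambda_i'\lambda_iq^\pm\beta$, this is because $f\notin K_\sL$. In the other five, the second-to-last label is not a state. Hence a derivable word that ends in $f^+\square_\sR$ is stable, and it represents a reachable accepting configuration.

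Conversely, we simulate an accepting computation through stable words that begin with $\square_\sL$ and end with $\square_\sR\square_\sR$. A push is one production. To pop $X\in\Delta$, we first pop the fillers between the state and the copy of $X$, and then pop $X$. The outer fillers are untouched and provide the required contexts. We arrive at a word $\alpha f^\pm\square_\sR^j$ with $j\ge2$. Now apply the four productions for $f\square\to f$ a total of $j-1$ times. The last step is $A\,\theta\,\square_\sR\gen A\,\square_\sL f^+\square_\sR$ at the right end of the word.\qed

\subsection{Proof of Lemma~\ref{lem:S0}}

(1) The gap word of a redex is the right-hand side of a production. Two redexes whose starting positions differ by one or two would share three or two gaps, contrary to Lemma~\ref{lem:overlap}. If the positions differ by at least three, neither redex contains the middle letter of the other, so the two deletions commute. Two steps at the same position delete the same letter. Thus $S_0$ is locally confluent. It is length-reducing, so it is convergent by Newman's lemma.

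(2) The first claim follows from the definition of the rules. For the second, suppose a production $ABC\gen AB_1B_2C$ is applied to $\gap(v)$. The labels $ABC$ come from a factor $abde$ of $v$. By \eqref{eq:split}, there is a letter $c$ with $\gap(abcde)=AB_1B_2C$. Then $abcde\to abde$ is a rule of $S_0$, and inserting $c$ gives the required word $v'$.\qed

\subsection{Proof of Lemma~\ref{lem:T0}}

Finiteness and linearity are clear. Rule (V1) lifts $x_3$ through $D=\lk(\circ)$. Rule (V2) lifts $y$ through $D=c(\diamond,\circ)$, with $C=\circ$. Every step decreases the size of the term, so $T_0$ terminates.

Every left-hand side has a binary root. A critical overlap must therefore align one left-hand side with a tail of the list of another. Rules (V1) and (V2) do not overlap, because $\lk(x)$ and $\diamond$ do not unify. Two rules of the same kind overlap at the root only if they are equal, and (V2) has no proper subterm with a binary root.

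This leaves two (V1) rules that start at different entries. By Lemma~\ref{lem:S0}(1), they start at least three entries apart. Each changes only its own third entry, which is not among the five entries matched by the other. The two steps therefore commute. All critical pairs are joinable, so $T_0$ is convergent.\qed

\end{document}
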